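# Common Maximizers of Multi-Task Gaussian Processes: A Sharp Threshold at Matérn Smoothness One

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian optimization models related objectives by a joint Gaussian process. In applications such as simulator calibration, the objectives are also assumed to share a maximizer. This work determines when these two assumptions are compatible. For every linear model of coregionalization with Matérn components on a cube, non-proportional tasks share a non-vertex maximizer with positive probability if and only if their smoothness $\nu$ is below one and, after positive rescaling, their differences are smoother than they are. When the difference is barely smoother, an integral test decides. The proof extends the Dvoretzky–Erdős test from Brownian motion to Gaussian fields at their maximum, in every dimension. The same threshold determines whether an algorithm can be *no-regret* for the task average while evaluating all tasks but one only $n$ times in total. When it can, the optimal failure probability is $n^{-(\mu-\nu)/(2\mu)+o(1)}$, where $\mu$ is the smoothness of the difference.

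**Keywords:** Multi-task Gaussian Process; Common Maximizer; Integral Test; Task Selection; *No-Regret*.

## 1 Introduction

Many design problems involve several related black-box functions, such as validation scores on different data splits or the accuracy of a simulator under different operating conditions. Multi-task Bayesian optimization (Swersky et al., 2013) places a joint Gaussian process (GP) prior on these functions, so that evaluating one informs the others.

Shen et al. (2021) proposed MT-GPUCB, which evaluates one task per round and is no-regret for the task average. Their Assumption 1, motivated by calibration in additive manufacturing, requires all tasks to have the same maximizer while allowing different global trends. Their Bayesian guarantee combines this assumption with a GP prior. Can a multi-task GP actually produce such tasks?

The question also matters for task selection. If the maximizer is shared, one task suffices to locate it. One may therefore hope that, even when it is not shared, an algorithm can learn a correction and then abandon the other tasks for good.

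The objective of this work is to settle both questions. The contributions are as follows:

- The Matérn coregionalization models that admit a common maximizer are classified. The threshold is $\nu=1$, and the critical case is negative (Theorem 1).
- An exact integral test is proved for how fast a Gaussian field falls away from its maximum (Theorem 2). It yields an exact test for a common maximizer under an independent discrepancy (Theorem 3).
- The models in which all tasks but one can be abandoned are classified, and the optimal exponent of the failure probability is determined (Theorem 4).

**Remark 1** (Discussion on earlier work). *Brownian motion near its maximum is described by Brownian meanders (Denisov, 1984), so its lower envelope there follows from the test of Dvoretzky and Erdős (1951). Its maximizer is unchanged by a small linear drift (Groeneboom, 1983), and Vigon (2003) studies the corresponding property of Lévy processes. These results rely on independent increments in one dimension. More recently, Mönch (2026) studies rough fractional Brownian motion near its maximum, Ota (2026) bounds the size of near-maximizer sets, and Cattaneo et al. (2025) give conditions for the maximizer to have a continuous distribution function. We know of no earlier integral test at the maximum for fractional Brownian motion or for fields in higher dimensions.*

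*For separable kernels, our negative answer is in the spirit of the chaos results in Chatterjee (2014). The threshold appears only for non-separable kernels. In multi-fidelity optimization, Kandasamy et al. (2019) use cheap evaluations to confine expensive ones to a small region, and Sutter et al. (2026) show that irreducible regret can remain when the target is never queried. Theorem 4 says exactly when finitely many queries can remove such regret.*

Section 2 introduces the model. Section 3 states the results on common maximizers, and Section 4 gives the regret analysis. Section 5 treats three examples, and Section 6 concludes. All proofs are in the appendices.

## 2 Theoretical Foundations of Multi-Task Gaussian Processes

Let $\mathcal X=[0,1]^d$, let $V$ be its set of vertices, and let $\|\cdot\|$ be the maximum norm. A *field* is a centered stationary Gaussian process on $\mathbb R^d$ with continuous paths. It has *smoothness* $\nu>0$ if its spectral density satisfies

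$$S(\omega)\asymp(1+|\omega|)^{-d-2\nu}.\tag{1}$$

This includes Matérn-$\nu$ kernels with arbitrary length scales.

The tasks follow the linear model of coregionalization (Álvarez et al., 2012):

$$f_m=\sum_{q=1}^K a_{mq}u_q,\qquad m=1,\dots,M.\tag{2}$$

The latent fields $u_q$ are independent with smoothness $\nu_q$, and no task is zero. A separable Matérn kernel $k_{\mathcal X}\otimes k_{\mathcal Z}$ is the case in which all $u_q$ have the same law. A combination $F=\sum_q a_qu_q$ has smoothness $\nu(F)=\min\{\nu_q:a_q\ne0\}$, with $\nu(0)=\infty$.

We use the following standard facts (Bogachev, 1998; Adler and Taylor, 2007). Here $g$ has smoothness $\nu$.

- **(F1)** The reproducing kernel Hilbert space (RKHS) of $g$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm, and $g$ has full support in $C(\mathcal X)$. For non-integer $\alpha<\nu$, the norm $\|g\|_{C^\alpha(\mathcal X)}$ has a Gaussian tail. The last statement needs only the upper bound in (1).
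- **(F2)** For continuous deterministic $\ell$, the process $g+\ell$ almost surely has a unique maximizer $\tau(g+\ell)$ on $\mathcal X$ (Kim and Pollard, 1990, Lemma 2.6).
- **(F3)** A centered Gaussian process on a fixed bounded Euclidean set that vanishes at one point and has $L^2$ increments at most $A\|s-t\|^\gamma$ has expected supremum norm at most $CA$ (Dudley). A continuous seminorm of a Gaussian process exceeds its mean by $y$ with probability at most $e^{-y^2/(2s^2)}$, where $s$ is its supremum on the RKHS unit ball (Borell–TIS).
- **(F4)** A continuous centered Gaussian process on a compact set lies in each supremum-norm ball about zero with positive probability.

Both bounds in (1) survive restriction to the affine hull of a face of $\mathcal X$, with $d$ replaced by the dimension of the face. To rule out non-vertex maximizers, it therefore suffices to rule out interior maximizers in every dimension. Constants $c,C>0$ may depend on the model and change from line to line.

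## 3 Common Maximizers of Multi-Task Gaussian Processes

The assumption of Shen et al. (2021), away from the vertices, is the event

$$\mathcal A=\{\tau(f_1)=\dots=\tau(f_M)\notin V\}.$$

Vertices are excluded because even independent differentiable tasks can all increase in every coordinate.

**Theorem 1.** *In model (2), $\mathbb P(\mathcal A)>0$ if and only if there are $\rho_1,\dots,\rho_M>0$ for which one of the following conditions holds:*

1. *$f_m=\rho_mf_1$ for all $m$.*
2. *$\nu(f_1)<1$, and $\nu(f_m-\rho_mf_1)>\nu(f_1)$ for all $m$.*

*Proof.* See Appendix C. □

A rough field has a cusp at its maximum, which a small smooth perturbation cannot move. The next theorem gives the exact sharpness of the peak. In the rest of this section, $\eta:(0,\infty)\to(0,1]$ is nondecreasing and

$$I(\eta)=\int_0^1\eta(r)\,\frac{dr}{r}.$$

**Theorem 2.** *Let $g$ have smoothness $\nu\in(0,2)$, let $\ell\in C^2(\mathbb R^d)$ be deterministic, and put $G=g+\ell$, $\tau=\tau(G)$ and*

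$$\Psi(x)=\frac{G(\tau)-G(x)}{\|x-\tau\|^\nu\,\eta(\|x-\tau\|)}.$$

1. *If $I(\eta)<\infty$, then almost surely $\Psi(x)\to\infty$ as $x\to\tau$ in $\mathcal X$.*
2. *If $I(\eta)=\infty$, then almost surely on the event that $\tau$ is interior, $\liminf_{x\to\tau}\Psi(x)=0$ within every nonempty open cone with apex $\tau$.*

*Proof.* See Appendix A. □

Theorem 2 also holds for Lévy's fractional Brownian motion of any Hurst index $\nu\in(0,1)$. Truncating its spectral density at height one writes it as $g-g(0)$ plus an independent smooth process, on which we condition.

**Theorem 3.** *Let $g$ have smoothness $\nu<1$. Let $h$ be an independent field such that, uniformly on bounded sets,*

$$\operatorname{Var}(h(t)-h(0))^{1/2}\asymp\|t\|^\nu\eta(\|t\|).$$

*Consider the tasks $f_1=g$ and $f_2=g+\varepsilon h$, where $\varepsilon>0$. Then $\mathbb P(\mathcal A)>0$ if and only if $I(\eta)<\infty$. In that case, $\mathbb P(\tau(f_1)\ne\tau(f_2))\le C\varepsilon$, with $C$ independent of $\varepsilon$.*

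*Proof.* See Appendix B. □

**Remark 2** (Discussion on MT-GPUCB). *Shen et al. (2021) verify their derivative condition for Matérn kernels with $\nu>2$. In that regime, Theorem 1 gives $\mathcal A$ probability zero unless the tasks are proportional. Their regret bound is unaffected, because its proof uses only the maximizer of the task average.*

## 4 Regret Analysis with Finitely Many Side Evaluations

In round $t$, an algorithm chooses $(x_t,m_t)$ and observes $f_{m_t}(x_t)$ with independent $N(0,\sigma^2)$ noise, where $\sigma>0$. The algorithm knows the prior and may randomize. Put

$$\bar f=\frac1M\sum_m f_m,\qquad x^*=\tau(\bar f),\qquad R_T=\sum_{t=1}^T\big(\bar f(x^*)-\bar f(x_t)\big).$$

No common maximizer is assumed. A round with $m_t\neq1$ is a *side evaluation*. Let $p_n$ be the infimum of $\mathbb P(R_T/T\not\to0)$ over algorithms that make at most $n$ side evaluations in their entire infinite run.

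Suppose that $\bar f$ is not a multiple of $f_1$, and define

$$\nu=\nu(\bar f),\qquad \mu=\max_{\rho\in\mathbb R}\nu(\bar f-\rho f_1)\in[\nu,\infty).$$

Fix a maximizing $\rho$ and put $h=\bar f-\rho f_1$.

For $\nu<\min(1,\mu)$ we use Algorithm 1, which takes a non-integer $\alpha\in(\nu,\mu)$. To *fit* a cube $D$, scale a fixed tensor grid of $(\lfloor\alpha\rfloor+1)^d$ nodes to $D$. Evaluate every task $\lceil4^{\alpha J}\rceil$ times at each node, and form the empirical values of $h$. Let $P_D$ be their interpolating polynomial of degree at most $\lfloor\alpha\rfloor$ in each coordinate.

> **Algorithm 1: Calibrate, then use one task**
>
> **Input:** large $n$; $\alpha$; $\varepsilon\in(0,1/2)$. Put $B=\lceil n^\varepsilon\rceil$, and let $J$ be the largest integer with $4^{\alpha J}\le n^{1-2\varepsilon}$.
>
> **Step 1 (calibration).**
> 1. Sample task 1 on a grid, finely and often enough to obtain $\hat f_1$ with $\sup|\rho\hat f_1-\rho f_1|\le2^{-\alpha J}$ with probability at least $1-1/n$.
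> 2. Start by retaining $\mathcal X$. For $j=1,\dots,J$, fit all dyadic children $Q$ of the retained cubes and score each by $\sup_Q(\rho\hat f_1+P_Q)$. Retain the best $B$, or all of them if there are fewer.
> 3. Let $\hat Q$ be the best cube at level $J$. Fit a closed cube $D\subset\mathcal X$ of side $5\cdot2^{-J}$ that contains all points of $\mathcal X$ within distance $2^{1-J}$ of $\hat Q$.
>
> **Step 2 (task 1 only).** Run a single-task no-regret algorithm on $\rho f_1+P_D$ over $D$.

For example, in stage $k$ of Step 2, sample each point of a uniform grid of $k^d$ points $k$ times, and then play the empirical best for $k^{d+2}$ rounds. By Borel–Cantelli, this is almost surely no-regret for every continuous objective.

**Theorem 4.** *In the setting above:*

1. *If $\nu\ge1$ or $\mu=\nu$, then every algorithm satisfies*
$$\mathbb P\big(\text{finitely many side evaluations},\ x^*\notin V,\ R_T/T\to0\big)=0.$$
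2. *If $\nu<1$ and $\mu>\nu$, then*
$$p_n=n^{-\frac{\mu-\nu}{2\mu}+o(1)}.$$
*Algorithm 1 approaches this exponent as $\alpha\uparrow\mu$ and $\varepsilon\downarrow0$.*

*Proof.* See Appendix D. □

The exponent does not depend on $d$. The proof also shows that, when calibration succeeds, the multi-task regret in Step 2 is at most twice the single-task regret.

## 5 Case Studies

**Separable kernels.** If $k_{\mathcal X}$ is Matérn and $k_{\mathcal Z}$ is positive definite with $M\ge2$, then $\mu=\nu$. However strong the task correlation is, $\mathbb P(\mathcal A)=0$. A no-regret run with $x^*\notin V$ almost surely makes infinitely many side evaluations.

**Smooth discrepancy.** Take $f_1=g$ and $f_2=g+\varepsilon h$, as in Kennedy and O'Hagan (2000), with $h$ Matérn-$5/2$. If $g$ is Matérn-$1/2$, the maximizers coincide with probability $1-O(\varepsilon)$, and $p_n=n^{-2/5+o(1)}$. If $g$ is Matérn-$1$ or Matérn-$3/2$, then $\mathbb P(\mathcal A)=0$ for every $\varepsilon>0$.

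**Logarithmically smoother discrepancy.** Let $g$ have smoothness $\nu<1$, and let $S_h(\omega)=S_g(\omega)\log^{-2\gamma}(e+|\omega|)$. Theorem 3 applies with $\eta(r)=\log^{-\gamma}(e+1/r)$. For every $\gamma>0$, the correlation between small increments of the two tasks tends to one. Nevertheless, $\mathbb P(\mathcal A)>0$ exactly when $\gamma>1$.

## 6 Conclusion

Non-proportional Matérn tasks can share a non-vertex maximizer exactly when they have a common roughest component of smoothness below one. The same threshold governs whether an algorithm can eventually rely on a single task.

Three questions remain open. First, tasks obtained by applying different filters to one latent field are not covered by (2). Second, the $n^{o(1)}$ factor in Theorem 4 is undetermined. Third, Algorithm 1 makes no attempt to economize on task 1 during calibration.

## A Proof of Theorem 2

In this appendix, $g$ has smoothness $\nu$, $\ell$ is continuous and deterministic, $G=g+\ell$, and $\tau=\tau(G)$. Write $\Phi$ for the standard normal distribution function.

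Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$, half-open except on the upper faces of $\mathcal X$. Let $Q_j(x)\in\mathcal D_j$ be the cube containing $x$. For $Q\in\mathcal D_j$ with lower corner $2^{-j}z$, put $\varphi_Q(x)=\varphi(2^jx-z)$.

### A.1 Proof of Part (1)

Lemma 1 extracts independent local coefficients from the field. Its norm bound is the usual estimate for smooth atoms (Frazier and Jawerth, 1985).

**Lemma 1.** *For each $\varphi\in C_c^\infty(\mathbb R^d)$ there is $\kappa>0$ such that the functions $\psi_Q=\kappa2^{-j\nu}\varphi_Q$, for $Q\in\mathcal D_j$ and $j\ge0$, satisfy $\|\sum a_Q\psi_Q\|_{\rm RKHS}\le\|a\|_2$. On an enlarged probability space there are independent standard normals $\xi_Q$ such that, for every finite set $\mathcal S$ of cubes, $G-\sum_{Q\in\mathcal S}\xi_Q\psi_Q$ is independent of $(\xi_Q)_{Q\in\mathcal S}$.*

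*Proof.* Put $\gamma=\nu+d/2$, $v_j=2^{-j\nu}\sum_{Q\in\mathcal D_j}a_Q\varphi_Q$, and $A_j^2=\sum_{Q\in\mathcal D_j}a_Q^2$. Bounded overlap gives $\|v_j\|_{H^t}\le C_t2^{j(t-\gamma)}A_j$ for integers $t\ge0$, and interpolation extends this to real $t\ge0$. For $i\le j$,

$$|\langle v_i,v_j\rangle_{H^\gamma}|\le\|v_i\|_{H^{2\gamma}}\|v_j\|_{L^2}\le C2^{-(j-i)\gamma}A_iA_j.$$

Summing and using (F1) proves the norm bound.

The Gaussian variables corresponding to the $\psi_Q$ under the RKHS isometry therefore have covariance $\Gamma\preceq\mathrm{Id}$. Add an independent Gaussian family with covariance $\mathrm{Id}-\Gamma$. The resulting $\xi_Q$ are independent standard normals with $\operatorname{Cov}(g(x),\xi_Q)=\psi_Q(x)$, which gives the claimed independence. □

We repeatedly use a bound on sums along chains of cubes. Let $Y_J$ be the maximum of $\sum_{Q\in\mathcal S}|\xi_Q|$ over at most $2^{dJ}$ deterministic sets $\mathcal S$, each of size at most $J+1$. Since $\mathbb Ee^{Y_J}\le2^{dJ}(2e^{1/2})^{J+1}$,

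$$\mathbb EY_J\le C(J+1),\qquad \mathbb P(Y_J>C(J+1))\le2^{-J}.\tag{3}$$

Define

$$\Delta_j=\inf\{G(\tau)-G(x):x\in\mathcal X,\ \|x-\tau\|\ge2^{1-j}\}.$$

Say that $x$ has *level* $j$ if $2^{1-j}\le\|x-\tau\|<2^{2-j}$. The next lemma is a multiscale form of the winner-gap and anti-concentration arguments of Beier and Vöcking (2006) and Chernozhukov et al. (2015). Its constants are bounded on average over scales, which is what makes the test sharp.

**Lemma 2.** *There are $w_j\ge0$ such that, for all $s\ge0$ and $j,J\ge0$,*

$$\mathbb P(\Delta_j\le s2^{-j\nu})\le w_js,\qquad\sum_{j\le J}w_j\le C(J+1).$$

*The constant $C$ does not depend on $\ell$.*

*Proof.* Choose $0\le\varphi\le1$, equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. Fix $Q\in\mathcal D_j$ and condition on $G^0=G-\xi_Q\psi_Q$.

A maximizer in $Q$ remains a maximizer when $\xi_Q$ increases. Hence, up to a null set, $\{\tau\in Q\}=\{\xi_Q>a\}$ for some $a\in[-\infty,\infty]$ determined by $G^0$. On this event, $\varphi_Q$ vanishes at every point at distance at least $2^{1-j}$ from $\tau$. Comparing with coefficient values that decrease to $a$ gives $\Delta_j\ge\kappa2^{-j\nu}(\xi_Q-a)$. Therefore

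$$\mathbb P(\tau\in Q,\ \Delta_j\le s2^{-j\nu}\mid G^0)\le\frac s\kappa\Phi'(a^+)=\frac s\kappa\,\mathbb E[\xi_Q^+\mathbf 1\{\tau\in Q\}\mid G^0].$$

Sum over $Q$ and take $w_j=\kappa^{-1}\mathbb E\xi^+_{Q_j(\tau)}$. The chain $Q_0(\tau),\dots,Q_J(\tau)$ has $2^{dJ}$ possible values, so (3) bounds the partial sums. □

*Proof of Theorem 2(1).* By Abel summation, $\sum w_js_j\le C\sum s_j$ for every nonincreasing nonnegative sequence $(s_j)$. Take $s_j=A\eta(2^{2-j})$ with $A\in\mathbb N$. Borel–Cantelli gives $\Delta_j>A2^{-j\nu}\eta(2^{2-j})$ for all large $j$. Thus $\Psi(x)\ge4^{-\nu}A$ at all sufficiently high levels, and $A$ is arbitrary. □

### A.2 Proof of Part (2)

We first bound second differences on average over scales. For fixed $R\ge1$, put

$$W_j(x)=2^{j\nu}\sup\{|g(y+t)+g(y-t)-2g(y)|:y\in Q_j(x),\ \|t\|\le R2^{-j}\}.$$

**Lemma 3.** *If $\nu<2$, then with probability at least $1-2^{-J}$,*

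$$\max_{x\in\mathcal X}\sum_{j\le J}W_j(x)\le C(J+1).$$

*Only the upper bound in (1) is needed.*

*Proof.* Rescale $y$ and $t$ by $2^j$, so that they range over a translate of a fixed bounded set. The second difference has Fourier symbol $2e^{i\omega\cdot y}(\cos(\omega\cdot t)-1)$. Changing the parameters by $\delta$ changes this symbol by at most $C\delta|\omega|^2$ for $|\omega|\le1$, and by at most $C(\delta|\omega|)^{\nu/2}$ otherwise. Integrating the squares against $|\omega|^{-d-2\nu}$ gives at most $C\delta^\nu$. By (F3), $\mathbb EW_j(x)\le C$.

An element of the RKHS unit ball has the form $\int e^{i\omega\cdot x}a(\omega)S(\omega)^{1/2}d\omega$ with $\|a\|_2\le1$. Let $A_i$ be the $L^2$ norm of $a$ on $\{2^{i-1}\le|\omega|<2^i\}$, using the unit ball for $i=0$. By Cauchy–Schwarz, the seminorm $W_j(x)$ of this element is at most

$$C\sum_{i\ge0}2^{(j-i)\nu}\min(1,4^{i-j})A_i.$$

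The convolution kernel is summable because $0<\nu<2$, so these bounds have $\ell^2$ norm at most $C$. Hence $\sum_{j\le J}W_j(x)\le C\sqrt{J+1}$ on the RKHS unit ball. Apply Borell–TIS with deviation $C(J+1)$, and take a union bound over $\mathcal D_J$. □

Now assume $\nu<2$ and $\ell\in C^2$. Fix $v\in\mathbb Z^d$ with $\|v\|\ge4$, and put $R=\|v\|+1$. Let $\mathcal X_0$ be the union of the cubes in $\mathcal D_{j_0}$ whose distance from $\partial\mathcal X$ exceeds $R2^{-j_0}$, where $j_0$ is large enough that this union is nonempty. For $x\in\mathcal X_0$ and $j\ge j_0$, define

$$N_j(x)=Q_j(x)+2^{-j}v.$$

Points of $N_j(x)$ lie at distance between $(\|v\|-1)2^{-j}$ and $(\|v\|+1)2^{-j}$ from $x$. These cubes are therefore disjoint for different $j$.

Choose a new bump $0\le\varphi\le1$, supported in $(0,1)^d$ and equal to one at the center. On $\{\tau\in\mathcal X_0\}$, write $N_j=N_j(\tau)$ and put

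$$\lambda_j=\inf_{x:\,\varphi_{N_j}(x)>0}\frac{2^{j\nu}(G(\tau)-G(x))}{\varphi_{N_j}(x)}.$$

This is the normalized height that a bump on $N_j$ must exceed to displace the maximizer.

**Lemma 4.** *(a) If $s_j\in(0,1]$ is nonincreasing and $\sum s_j=\infty$, then almost surely on $\{\tau\in\mathcal X_0\}$, we have $\lambda_j\le s_j$ infinitely often.*

*(b) For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $J$, some $j\in[J,(1+\varepsilon)J]$ satisfies*

$$\mathbb P(\tau\in\mathcal X_0,\ \lambda_j\le s)\ge cs\qquad(0<s\le1).$$

*Proof.* Apply Lemma 1 and put $b_j=\xi_{N_j}+\lambda_j/\kappa$. Fix $J\ge j_0$ and $Q\in\mathcal D_J$ inside $\mathcal X_0$. The cube $Q$ determines $N_{j_0},\dots,N_J$, all disjoint from $Q$. Let $G^0=G-\sum_{j=j_0}^J\xi_{N_j}\psi_{N_j}$ and

$$b_j^Q=\inf_{x:\,\psi_{N_j}(x)>0}\frac{\sup_QG^0-G^0(x)}{\psi_{N_j}(x)}.$$

The cube $Q$ contains a maximizer of $G$ exactly when both of the following hold:

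- Some point of $Q$ maximizes $G^0$ on the part of $\mathcal X$ where all these bumps vanish.
- $\xi_{N_j}\le b_j^Q$ for all $j_0\le j\le J$.

In that case $b_j=b_j^Q$. The first condition and the numbers $b_j^Q$ depend only on $G^0$. Consequently, given $\tau\in Q$ and $G^0$, the $\xi_{N_j}$ are independent standard normals conditioned to lie below $b_j$. By log-concavity of $\Phi$, for $s\le1$ and any $L$, the conditional probability of $\lambda_j\le s$ is

$$1-\frac{\Phi(b_j-s/\kappa)}{\Phi(b_j)}\ge c_Ls\,\mathbf 1\{b_j\le L\}.\tag{4}$$

Next, let $\tau+t$ be the center of $N_j$. Since $\tau-t\in\mathcal X$,

$$\lambda_j\le2^{j\nu}\big(2G(\tau)-G(\tau+t)-G(\tau-t)\big)\le W_j(\tau)+C.$$

By (3) and Lemma 3, there is $C_0$ such that

$$\mathbb P\Big(\tau\in\mathcal X_0,\ \sum_{j=j_0}^Jb_j^+>C_0J\Big)\le2^{1-J}.\tag{5}$$

For (a), take $L=2C_0$. By (5) and Borel–Cantelli, the set $\{j:b_j\le L\}$ has lower density at least $1/2$ almost surely on $\{\tau\in\mathcal X_0\}$. Abel summation then gives $\sum_js_j\mathbf 1\{b_j\le L\}=\infty$. By (4) and conditional independence, for any $j_1\ge j_0$,

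$$\mathbb P(\tau\in\mathcal X_0,\ \lambda_j>s_j\text{ for all }j_1\le j\le J)\le\mathbb E\Big[\mathbf 1\{\tau\in\mathcal X_0\}\exp\Big(-c_L\sum_{j=j_1}^Js_j\mathbf 1\{b_j\le L\}\Big)\Big].$$

The right side tends to zero as $J\to\infty$.

For (b), apply (5) at $\lfloor(1+\varepsilon)J\rfloor$ and take $L=4C_0/\varepsilon$. On $\{\tau\in\mathcal X_0\}$ and outside the exceptional event, at least half the indices in $[J,(1+\varepsilon)J]$ have $b_j\le L$. For large $J$, some index therefore satisfies

$$\mathbb P(\tau\in\mathcal X_0,\ b_j\le L)\ge\tfrac14\mathbb P(\tau\in\mathcal X_0).$$

The right side is positive by (F1). Now use (4). □

*Proof of Theorem 2(2).* Apply Lemma 4(a) with $s_j=\eta(2^{-j})/A$, where $A\in\mathbb N$. For infinitely many $j$, some $x\in N_j$ has $G(\tau)-G(x)\le2s_j2^{-j\nu}$, and hence $\Psi(x)\le2/A$. Intersect these almost sure events over $A$, $v$ and $j_0$. Every interior point lies in some $\mathcal X_0$, and every nonempty open cone with apex $0$ contains $v+[-1,1]^d$ for some admissible $v$. □

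## B Proof of Theorem 3

The *symbol* of a finite combination $\sum_i c_ih(x_i)$ is the function $\sum_i c_ie^{i\omega\cdot x_i}$.

**Lemma 5.** *Let $Z_k$ be unit-variance finite combinations of values of a field, whose symbols tend to zero locally uniformly. Then $\limsup Z_k=\infty$ almost surely.*

*Proof.* The symbols converge weakly to zero in $L^2$ of the spectral measure. Pass to a subsequence in which the projection of the $k$th variable onto the span of its predecessors has $L^2$ norm at most $2^{-k}$. These projections tend to zero almost surely. The residuals are independent centered normals with variance at least $3/4$, so they are unbounded above. □

*Proof of Theorem 3.* Put $\tau=\tau(g)$. Suppose first that $I(\eta)<\infty$. By stationarity and independence,

$$O_j=\sup_{\|t\|\le2^{2-j}}|h(\tau+t)-h(\tau)|$$

is independent of $g$. By (F3), $\mathbb EO_j\le C2^{-j\nu}\eta(2^{3-j})$. Lemma 2 and Abel summation give

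$$\sum_j\mathbb P(\Delta_j\le AO_j)\le CA\qquad(A>0).$$

Taking $A=\varepsilon$ proves the quantitative claim. Taking all $A\in\mathbb N$ shows that $O_j/\Delta_j\to0$ almost surely. Thus, given $g$, the process

$$Z(x)=\frac{h(x)-h(\tau)}{g(\tau)-g(x)},\qquad Z(\tau)=0,$$

is centered, Gaussian and continuous on $\mathcal X$. By (F4), it satisfies $\sup|Z|<1/\varepsilon$ with positive conditional probability, and then $\tau(f_2)=\tau$. Since $\mathbb P(\tau\notin V)>0$, we obtain $\mathbb P(\mathcal A)>0$.

Suppose now that $I(\eta)=\infty$. By restriction to faces, it suffices to treat interior $\tau$. Condition on $g$. Theorem 2(2) supplies $x_k\to\tau$ with $g(\tau)-g(x_k)=o(\sigma_k)$, where $\sigma_k$ is the standard deviation of $h(x_k)-h(\tau)$.

Theorem 2(1), applied to the function $\min(1,r^{1-\nu})$, gives $\|x_k-\tau\|=o(g(\tau)-g(x_k))$. Hence $\|x_k-\tau\|=o(\sigma_k)$, and Lemma 5 applies to $(h(x_k)-h(\tau))/\sigma_k$. It follows that $f_2(x_k)>f_2(\tau)$ infinitely often. □

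## C Proof of Theorem 1

Both negative results for model (2) follow from one lemma: outside the stated regime, complete knowledge of one combination does not reveal the maximizer of another.

**Lemma 6.** *Let $F\neq0$ and $G$ be combinations of the latent fields, with $G$ not a multiple of $F$. Put $\nu=\nu(G)$ and $\mu=\max_\rho\nu(G-\rho F)$, and suppose that $\nu\ge1$ or $\mu=\nu$. If $\theta$ is a measurable function of $F$ and of randomness independent of the latent fields, then $\mathbb P(\tau(G)=\theta\notin V)=0$.*

*Proof.* Write $F=\sum a_qu_q$ and $G=\sum a_q'u_q$, and let $S_q$ be the spectral density of $u_q$. Decompose $G=G_\parallel+G_\perp$, where $G_\parallel$ is the conditional expectation given $F$ on all of $\mathbb R^d$. Both parts are fields with spectral density at most $S_G$, and $G_\perp$ is independent of $F$. Lagrange's identity gives

$$S_\perp=S_G-\frac{S_{FG}^2}{S_F}=\frac{\sum_{p<q}(a_pa_q'-a_qa_p')^2S_pS_q}{S_F}.$$

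By least squares, $S_\perp\le S_{G-\rho F}$ for every $\rho$. Choose $p$ with $a_p\ne0$ and $\nu_p=\nu(F)$, and put $\rho_0=a'_p/a_p$. Keeping only the terms involving $p$ yields

$$S_\perp\ge a_p^2(S_p/S_F)\,S_{G-\rho_0F}\ge c\,S_{G-\rho_0F}.$$

Thus $G_\perp$ has smoothness $\mu$. By restriction to faces, it suffices to treat interior $\theta$.

*Case $\nu>1$.* Both parts are $C^1$. Given $(F,\theta)$, the derivative $\partial_1G(\theta)$ is a nondegenerate normal variable, so it is almost surely nonzero.

*Case $\mu=\nu\le1$.* Apply Lemma 3 and Borel–Cantelli to $G_\parallel$. For infinitely many $j$, determined by $(F,\theta)$, its second difference at $\theta$ with step $2^{-j}e_1$ has absolute value at most $C2^{-j\nu}$.

The corresponding second difference of $G_\perp$ has standard deviation at least $c2^{-j\nu}$ and symbol bounded by $4^{-j}|\omega|^2$. By Lemma 5, the second difference of $G$ is positive for infinitely many of these $j$. This is impossible at an interior maximizer.

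*Case $\nu=1<\mu$.* Let $G'=G_\parallel+G_\perp'$, where $G_\perp'$ is an independent copy of $G_\perp$. The difference $G'-G$ is $C^1$, and its gradient $z$ at $\theta$ is almost surely nonzero. If $\theta=\tau(G)$, then Theorem 2(2) with $\eta\equiv1$ supplies $x_k\to\theta$ such that

$$G(\theta)-G(x_k)=o(|x_k-\theta|),\qquad z\cdot(x_k-\theta)>\tfrac12|z||x_k-\theta|.$$

Hence $G'(x_k)>G'(\theta)$ for large $k$. So almost surely $\theta$ is not an interior maximizer of both $G$ and $G'$. Given $(F,\theta)$, these two events are independent and equally likely. Their common conditional probability is therefore zero. □

*Proof of Theorem 1.* Suppose $\mathbb P(\mathcal A)>0$. Apply Lemma 6 with $F=f_1$, $G=f_m$ and $\theta=\tau(f_1)$. For each $m$ there is $\rho_m\neq0$ such that either $f_m=\rho_mf_1$, or

$$\nu(f_m)=\nu(f_1)<\min\{1,\nu(f_m-\rho_mf_1)\}.$$

It remains to show that $\rho_m>0$. In the first case this is clear, since $f_1$ is not constant. In the second case, suppose $\rho_m<0$ and put $h=f_m-\rho_mf_1$. At a common maximizer $\tau$,

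$$|\rho_m|\big(f_1(\tau)-f_1(x)\big)\le h(\tau)-h(x)=O(\|x-\tau\|^\beta)$$

for some $\beta>\nu(f_1)$. This contradicts Theorem 2(1).

Conversely, condition 1 suffices by (F1). Under condition 2, put $\nu=\nu(f_1)$, and call a latent field *smooth* if $\nu_q>\nu$. Write $f_1=g+\ell$, where $g$ collects the components of smoothness $\nu$. Then $\ell$ and all $h_m=f_m/\rho_m-f_1$ involve only smooth fields.

Choose $\beta\in(\nu,1)$ below the smoothness of every smooth field. For any $\varepsilon>0$, all smooth fields have $C^\beta$ norm at most $\varepsilon$ with positive probability. This follows from (F4), applied jointly to their values and their continuous Hölder quotients.

Condition on such a realization. Every task is maximized at $\tau(f_1)$ unless $\Delta_j\le C\varepsilon2^{-j\beta}$ for some $j$. By Lemma 2, the latter event has probability at most

$$C\varepsilon\sum_j(j+1)2^{-j(\beta-\nu)}\le C\varepsilon.$$

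For small $\varepsilon$, the conditional probability that $\tau(f_1)\notin V$ is at least $\mathbb P(\max_{\mathcal X}g>\max_Vg+1)>0$. Taking $\varepsilon$ small enough completes the proof. □

## D Proof of Theorem 4

For any run, let $\hat x=\lim_T T^{-1}\sum_{t\le T}x_t$, with a fixed value if the limit does not exist. By continuity and uniqueness of the maximizer, $R_T/T\to0$ implies $\hat x=x^*$.

### D.1 Proof of Part (1)

Fix $N$, and modify the algorithm to use task 1 after round $N$. This leaves unchanged every run whose side evaluations end by that round.

Let $\mathbb P'$ be the law obtained by replacing each side observation with pure noise. The true joint law of the latent fields, the algorithm's randomness and the history is absolutely continuous with respect to $\mathbb P'$. Its density is a finite product of Gaussian likelihood ratios.

Under $\mathbb P'$, the point $\hat x$ is a function of $f_1$ and independent randomness. By Lemma 6, $\mathbb P'(\hat x=x^*\notin V)=0$, so the same holds under $\mathbb P$. Take the union over $N$. □

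### D.2 Upper Bound in Part (2)

We first count nearly optimal cubes, using an order-statistics argument like that of Miller et al. (2013). In the notation of Appendix A, let $U_j(s)$ be the number of $Q\in\mathcal D_j$ with $\sup_QG\ge G(\tau)-s2^{-j\nu}$.

**Lemma 7.** *For $A\ge1$ and integers $k\ge1$,*

$$\mathbb P(U_j(s)>2^dk)\le2^d(CsA)^k+2^{jd}e^{-A^2/2}.$$

*Proof.* Use the bump from Lemma 2. The last term bounds the probability that some $\xi_Q$ with $Q\in\mathcal D_j$ exceeds $A$.

Split $\mathcal D_j$ into $2^d$ classes according to the parities of the coordinates of $z$. Within a class, each bump vanishes on the other cubes. Given the remainder of the field, the values $\sup_QG/(\kappa2^{-j\nu})$ in that class are therefore fixed shifts of the independent $\xi_Q$.

If $U_j(s)>2^dk$, then in some class the top $k$ values lie within $s/\kappa$ of the next value. Condition on the identities of the top $k$ and on all other values. Their coefficients are independent normals, each conditioned to exceed a threshold $a$. The probability that such a coefficient is at most $\min(a+s/\kappa,A)$ is zero if $a\ge A$. Otherwise it is at most

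$$\frac s\kappa\,\frac{\Phi'(a^+)}{1-\Phi(a)}\le CsA.$$

Multiply these bounds and sum over the classes. □

Algorithm 1 uses at most $CBJ4^{\alpha J}\le n$ side evaluations for large $n$. Put $L=\log n$ and $\beta=\min(\alpha,1)>\nu$. Outside an event of probability $O(1/n)$, the estimate $\hat f_1$ has the stated accuracy, $\|h\|_{C^\alpha}\le L$, and all errors at the nodes are at most $L2^{-\alpha J}$.

On this event, the error $E=h-P_Q$ on any fitted cube $Q$ of side $r$ satisfies

$$|E(x)|\le CLr^\alpha,\qquad|E(x)-E(y)|\le CLr^{\alpha-\beta}\|x-y\|^\beta.\tag{6}$$

Indeed, interpolation reproduces the Taylor polynomial of $h$, and the Taylor remainder obeys (6). The interpolant of the remainder plus the node errors also obeys (6), by equivalence of norms on polynomials.

Every score at level $j$ is thus within $\delta_j=CL2^{-\alpha j}$ of $\sup_Q\bar f$. Take $G=\bar f$. The cube $Q_j(x^*)$ can be discarded at level $j$ only if $U_j(2\delta_j2^{j\nu})>B$. This requires $2^{jd}>B$, in which case

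$$2\delta_j2^{j\nu}\le CLn^{-\varepsilon(\alpha-\nu)/d}.$$

Lemma 7 with $A=L$ and $k=\lfloor B/2^d\rfloor$ bounds the total probability of these events, over $j\le J$, by $O(1/n)$.

Next, for a sufficiently large constant $C_1$, require

$$\Delta_j>C_1L2^{-(\alpha-\beta)J}2^{-\beta j}\qquad\text{for all }j\ge J-1.\tag{7}$$

By Lemma 2, this fails with probability at most

$$CL2^{-(\alpha-\beta)J}\sum_{j\ge J-1}(j+1)2^{-(\beta-\nu)j}\le CLJ2^{-(\alpha-\nu)J}.\tag{8}$$

Suppose all these good events occur. Then $\sup_{\hat Q}\bar f\ge\bar f(x^*)-2\delta_J$, while (7) gives $\Delta_J>2\delta_J$. Hence $x^*\in D$. Every other point of $D$ has level at least $J-1$, so (6) and (7) give

$$|E(x)-E(x^*)|\le\tfrac12\big(\bar f(x^*)-\bar f(x)\big),\qquad E=h-P_D.$$

The objective of Step 2 is $\tilde f=\bar f-E$. It therefore satisfies

$$\bar f(x^*)-\bar f(x)\le2\big(\tilde f(x^*)-\tilde f(x)\big)\qquad(x\in D),$$

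and the run is no-regret. Since $2^J\asymp n^{(1-2\varepsilon)/(2\alpha)}$, letting $\alpha\uparrow\mu$ and $\varepsilon\downarrow0$ in (8) proves the upper bound. □

### D.3 Lower Bound in Part (2)

Fix an algorithm with at most $n$ side evaluations, and put $\pi=\mathbb P(\hat x\ne x^*)$. It suffices to bound $\pi$ from below.

Let $J$ be the smallest integer with $4^{\mu J}\ge n$. Fix $\varepsilon\in(0,1)$, and take $j$ from Lemma 4(b) with $G=\bar f$. The event

$$\mathcal T=\{x^*\in\mathcal X_0,\ \lambda_j\le\tfrac12\,2^{-j(\mu-\nu)}\}$$

satisfies

$$\mathbb P(\mathcal T)\ge cn^{-(1+\varepsilon)(\mu-\nu)/(2\mu)}.\tag{9}$$

For $Q\in\mathcal D_j$ inside $\mathcal X_0$, put $\chi_Q=2^{-j\mu}\varphi_{Q+2^{-j}v}$, using the bump of Lemma 4. On $\mathcal T\cap\{x^*\in Q\}$, the function $\bar f+\chi_Q$ has no maximizer in $Q$.

Choose a latent field of smoothness $\mu$ that appears in $h$. Choose another of smoothness $\nu$ that appears in $f_1$; it does not appear in $h$. Adding suitable fixed multiples of $\chi_Q$ to these two fields leaves $f_1$ unchanged and adds $\chi_Q$ to $\bar f$. Call this shift $\mathbf s_Q$. Its RKHS norm is at most $C$ by Lemma 1.

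Let $\mathbf u$ be the vector of latent fields, and let $\mathcal H$ consist of the full history and the algorithm's randomness. Let $\mathbb P_Q$ be the law of $(\mathbf u-\mathbf s_Q,\mathcal H)$. Its density $\Lambda_Q$ with respect to the law of $(\mathbf u,\mathcal H)$ is a Cameron–Martin density times the likelihood ratio of the observations.

Only side observations have shifted means, and the squares of these shifts sum to at most $Cn4^{-j\mu}\le C$. Thus $\log\Lambda_Q$ is the sum of a bounded term, a centered normal of bounded variance, and a martingale with conditionally normal increments and bounded total conditional variance. Consequently,

$$\mathbb P(\log\Lambda_Q<-y)\le Ce^{-y^2/C}.$$

For $y=(\log n)^{2/3}$, the sum of these probabilities over the polynomially many cubes is $O(1/n)$.

Let $\mathcal E_Q=\mathcal T\cap\{\hat x=x^*\in Q\}$. If $(\mathbf u-\mathbf s_Q,\mathcal H)\in\mathcal E_Q$, then $\hat x\in Q$ but the true maximizer lies outside $Q$. These failure events are disjoint for different $Q$, so

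$$\pi\ge\sum_Q\mathbb P_Q(\mathcal E_Q)\ge e^{-y}\big(\mathbb P(\mathcal T)-\pi-O(1/n)\big).$$

The bound in (9) dominates $1/n$, and $e^{-y}=n^{-o(1)}$. Therefore $\pi\ge n^{-(1+\varepsilon)(\mu-\nu)/(2\mu)-o(1)}$, uniformly over algorithms. Letting $\varepsilon\downarrow0$ completes the proof. □
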